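\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dG}{\delta_{\mathrm G}}
\newcommand{\dQ}{\delta_{\mathrm Q}}
\allowdisplaybreaks

\begin{document}
\title{Replacing Privacy Noise by Quantization Error in Federated Learning: A Sharp Threshold for Nearest-Neighbor Quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A client in federated learning (FL) commonly clips its model, adds Gaussian noise for differential privacy (DP), and rounds the result to the nearest codeword. How much of the noise the rounding error can replace has not been determined. This paper answers the question for all nearest-neighbor quantizers in high dimension. Consider models of dimension $d$ clipped to norm $C$, and a target Gaussian mechanism of variance $\tau^2$. We prove that a fixed quantizer can asymptotically reproduce the privacy and accuracy of that mechanism from an injected variance of only $(1+o(1))C\tau/\sqrt d$, and that no such quantizer can do so with less. Quantization can therefore supply all but a fraction $\Theta(d^{-1/2})$ of the noise power. The shortest message for this purpose has $(1+o(1))C\sqrt d/(2\tau)$ nats, and one sequence of codebooks attains both limits. We also give a polynomial-time scheme: keeping the top $r$ singular vector pairs of a noisy $n\times n$ model, with $1\ll r\ll n$, multiplies the effective noise variance by $n/(4r)$. This comes within an arbitrarily slowly growing factor of the noise threshold.
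\end{abstract}

\section{Introduction}
Federated learning (FL) over wireless links distorts each uploaded model twice. Noise is added to provide differential privacy (DP), and the noisy model is quantized for transmission. Standard accounting treats the second step as post-processing, so quantization costs accuracy and earns no privacy. Zhao \textit{et al.}~\cite{zhao} proposed to count the quantization error toward the privacy budget and to inject less noise. They use ordinary deterministic rounding, because random mappings and synchronized dithers are difficult to support in real-time wireless systems.

The difficulty with this proposal is that the error of a deterministic quantizer is not fresh randomness. The codebook is public, and DP must hold for every pair of models, including a pair that straddles a cell boundary. For scalar rounding this obstacle is decisive, and we show that the guarantee stated in~\cite{zhao} does not hold for arbitrary clipped models. The underlying question remains: can a better deterministic quantizer replace most of the noise, and what is the limit?

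This paper shows that it can, and finds the limit including its leading constant. Let $d$ be the model dimension, $C$ the clipping threshold, and $\tau^2$ the variance of the Gaussian mechanism to be matched. Over all nearest-neighbor quantizers, the least injected variance is
\begin{equation}\label{law}
\sigma^2=(1+o(1))\,\frac{C\tau}{\sqrt d}.
\end{equation}

The contributions are as follows.
\begin{itemize}
\item We prove a finite-dimensional converse for every nearest-neighbor quantizer, with no assumption on the size or shape of its codebook. It identifies $2C^2/(\sigma^2\sqrt d)$ as the limiting Gaussian privacy parameter (Theorem~\ref{converse}).
\item We show that fixed spherical codebooks meet this converse. They reproduce the privacy curve, the mean and the mean squared error of the Gaussian mechanism, uniformly over all clipped models (Theorem~\ref{sphere}).
\item We prove that a truncated singular value decomposition (SVD) amplifies worst-case privacy by a factor that grows polynomially with the dimension. We give a finite-dimensional R\'enyi bound and the exact limit (Theorem~\ref{svd}).
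\item We deduce \eqref{law} and the corresponding sharp message length (Theorem~\ref{main}).
\end{itemize}

Section~II reviews related work, and Section~III defines the model. Section~IV gives the converse, Section~V the two constructions, and Section~VI the optimal configuration. Section~VII concludes. Proofs are in the Appendix.

\textit{Notation:} $\|\cdot\|$ is the Euclidean or Frobenius norm, $\ip{\cdot}{\cdot}$ the associated inner product, and $\|\cdot\|_{\rm op}$ the operator norm. $Z$ has independent standard normal entries, $\Phi$ is the standard normal distribution function, and $t_+=\max\{t,0\}$.

\section{Related Work}
\subsection{Quantization After Noise}
The closest work is~\cite{zhao}, from which we take the architecture and the question. Kang \textit{et al.}~\cite{kang} bounded the R\'enyi privacy of Gaussian noise followed by a stochastic scalar quantizer. Jin and Dai~\cite{jin} quantified the amplification obtained by keeping only signs. Hu \textit{et al.}~\cite{hu} studied amplification from bounding the support of the Gaussian mechanism. These studies concern particular coordinatewise maps. To our knowledge, no earlier work obtains a polynomial saving in injected noise from deterministic quantization over the whole clipping ball, or a converse over all codebooks.

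\subsection{Randomized Compression}
Dithering and shared randomness can turn quantization error into privacy noise~\cite{lang,hegazy}. Private mechanisms can also be compressed by sampling a codeword from an input-dependent distribution~\cite{feldman,shah,isik}. The latter schemes can use far fewer bits than ours, but their encoders are randomized. Our limits concern the architecture in which the injected Gaussian noise is the only randomness and the encoder is a fixed nearest-neighbor rule.

\subsection{Low-Rank Compression}
Low-rank approximation is an established way to compress gradients~\cite{vogels}. When it follows Gaussian perturbation, its privacy is usually inherited by post-processing~\cite{gauss,mangoubi}. Yun and Dudeja~\cite{yun} used contiguity to obtain a sharp Gaussian privacy limit for a different algorithm, the exponential mechanism for principal components. Theorem~\ref{svd} shows that truncation itself creates privacy when the model lies below the spectral threshold of spiked random matrices~\cite{bbp}.

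\subsection{Proof Techniques}
The last step of our converse is a tracing argument in the style of~\cite{trace}. Fixing one codebook for all inputs uses doubly exponential concentration, as in strong soft covering~\cite{cuff}. The scale $d^{1/4}$ and random polytopes with $e^{\Theta(\sqrt d)}$ facets also occur in the work of Ball and Nazarov on Gaussian surface area~\cite{ball,nazarov}, although we do not use their theorems.

\section{System Model and Problem Statement}
\subsection{Client Model}
\textbf{Clipping and perturbation:} A client holds a model $x$ in $\mathcal B=\{x\in\R^d:\|x\|\le C\}$ and forms $x+\sigma Z$, where $\sigma>0$.

\textbf{Quantization:} The client uploads $Q(x+\sigma Z)$, whose law is denoted by $P_x$.

\begin{definition}[Nearest-Neighbor Quantizer]\label{nn}
A Borel map $Q:\R^d\to\R^d$ is a nearest-neighbor quantizer if there are a codebook $\mathcal C\subseteq\R^d$ and a penalty $\mathrm{pen}:\mathcal C\to\R$ such that
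\[
Q(y)\in\arg\min_{c\in\mathcal C}\big\{\|y-c\|^2+\mathrm{pen}(c)\big\}\qquad\text{for every }y.
\]
\end{definition}

The codebook may be infinite. The definition covers scalar, lattice and entropy-constrained quantizers, as well as sign compression, top-$k$ sparsification and the truncated SVD. Our constructions use no penalty.

\subsection{Threat Model and Problem Statement}
The server knows $Q$ and observes the upload. As in~\cite{zhao}, nothing is assumed about a model except that it is clipped, so any two points of $\mathcal B$ must be protected. Put
\[
H_\epsilon(P\|P')=\sup_E\{P(E)-e^\epsilon P'(E)\},\qquad
\dQ(\epsilon)=\sup_{x,x'\in\mathcal B}H_\epsilon(P_x\|P_{x'}).
\]
The mechanism is $(\epsilon,\delta)$-DP if $\dQ(\epsilon)\le\delta$. For the Gaussian mechanism $x+\tau Z$, the divergence between inputs $x$ and $x'$ is $\dG(\epsilon;\|x-x'\|/\tau)$, where~\cite{balle,dong}
\[
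\dG(\epsilon;\mu)=\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\,\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big),\qquad \dG(\epsilon;0)=0.
\]
This function increases to $1$ as $\mu\to\infty$, and $\ln\dG(\epsilon;\mu)\sim-\epsilon^2/(2\mu^2)$ as $\epsilon\to\infty$. We also use the R\'enyi divergence $D_\alpha(P\|P')=(\alpha-1)^{-1}\ln\int (dP/dP')^\alpha\,dP'$.

\begin{definition}[Emulation]\label{emu}
Fix $C,\tau>0$. A sequence of pairs $(Q,\sigma)$, indexed by $d\to\infty$, emulates the Gaussian mechanism of level $\tau$ if, uniformly over $x,x'\in\mathcal B$,
\begin{align}
&H_\epsilon(P_x\|P_{x'})-\dG(\epsilon;\|x-x'\|/\tau)\to0\quad\text{for every }\epsilon\ge0,\label{emuP}\\
&\|\E Q(x+\sigma Z)-x\|\to0,\qquad d^{-1}\E\|Q(x+\sigma Z)-x\|^2\to\tau^2.\label{emuA}
\end{align}
\end{definition}

Under emulation, the quantization error counts in full toward privacy. We seek the least $\sigma$, and the smallest codebook, for which this is possible.

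\section{Privacy Analysis of Nearest-Neighbor Quantization}
A quantizer with a constant output is perfectly private, so a converse must exclude it. For $p\in(0,1/2]$, call a mechanism \emph{$p$-active} if $P_x(\{c\})\le1-p$ for all $x\in\mathcal B$ and $c\in\mathcal C$. No accuracy requirement is imposed in this section.

\begin{theorem}\label{converse}
Let $Q$ be a nearest-neighbor quantizer whose mechanism is $p$-active and $(\epsilon,\delta)$-DP, with $0<\delta\le1/18$. Choose $K>0$ with $\zeta:=e^{-K^2/2}\le\delta e^{-\epsilon}/4$, choose $0<\rho\le\min\{C/\sigma,\sqrt d\}$, and put
\[
\mu=\frac{2\rho\,\big((1-18\delta)\rho-6K\big)}{\sqrt{(\sqrt d+K)^2+\rho^2}}.
\]
If $\mu>0$, then for every $\epsilon'\ge0$,
\begin{equation}\label{conv}
\dQ(\epsilon')\ge p\,\dG(\epsilon';\mu)-4e^{\epsilon'}\zeta .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{appconv}.
\end{proof}

The proof combines two attacks. In units of $\sigma$, let $w$ be the projection of the noise on the direction of the selected codeword. If $w<\rho$, a model of norm $\rho$ aimed at a codeword overpowers the noise and exposes itself. Privacy therefore forces $w\gtrsim\rho$. An output with projection $w$, however, separates a typical pair of opposite models by $2\rho w/\sqrt d$ standard deviations. Together these give $\mu\approx2\rho^2/\sqrt d$.

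\begin{corollary}\label{cor}
Let $0<\delta<\min\{p/2,1/18\}$. There is $c_0=c_0(\epsilon,\delta,p)>0$ such that, in every dimension, a $p$-active $(\epsilon,\delta)$-DP nearest-neighbor mechanism has $\sigma\ge c_0Cd^{-1/4}$. If the model is quantized blockwise and a block of length $k$ is $p$-active, then $\sigma\ge c_0Ck^{-1/4}$.
\end{corollary}
\begin{proof}
See Appendix~\ref{appconv}.
\end{proof}

For the scalar quantizer of~\cite{zhao}, the obstruction can be seen directly. Zero is a decision threshold, so the sign of the first noisy coordinate is released. With the sampling rate $q$ used there, compare $(1-q)P_{-Ce_1}+qP_{Ce_1}$ with $P_{-Ce_1}$. The event that this sign is positive gives
\[
\delta\ge q\,\Phi(C/\sigma)-e^\epsilon\,\Phi(-C/\sigma).
\]
At the reported values $C=3$, $\sigma=0.006$, $q=0.01$ and $\epsilon=1$, this exceeds $0.0099$ in one round. The formula in~\cite[Thm.~1]{zhao} gives about $0.0012$ for twenty rounds with $16$-bit rounding. The discrepancy arises because that derivation compares single quantization levels, whereas DP must hold for sets of levels.

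\section{Quantizers That Replace the Noise}
We first meet the converse with unstructured codebooks (Section~V-A), and then approach it in polynomial time (Section~V-B).

\subsection{Spherical Quantizers}
\begin{theorem}\label{sphere}
Fix $C,\tau>0$ and $\kappa>1$, and let $\sigma^2=\kappa C\tau/\sqrt d$. There are codebooks of
$\lceil\exp(\kappa C\sqrt d/(2\tau))\rceil$
points on the sphere of radius $\tau\sqrt d$ whose nearest-neighbor quantizers emulate the Gaussian mechanism of level $\tau$.
\end{theorem}
\begin{proof}
See Appendix~\ref{appsphere}.
\end{proof}

Randomness is used only to prove that the codebook exists. Once it is fixed, it can be published and reused by all clients. The guarantee includes models chosen with full knowledge of it.

\subsection{Spectral Quantizers}
Let $d=n^2$, padding the model with zeros if necessary, and view it as an $n\times n$ matrix. For a matrix $Y$ with leading singular vector pairs $(u_i,v_i)$, define
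\[
Q_r(Y)=\frac{\tau n}{\sqrt r}\sum_{i=1}^r u_iv_i^{\top}.
\]
By von Neumann's trace inequality, $Q_r$ is the nearest-neighbor quantizer for the matrices with $r$ singular values equal to $\tau n/\sqrt r$ and the rest zero. Every codeword has norm $\tau\sqrt d$.

\begin{theorem}\label{svd}
Let $P_x$ be the law of $Q_r(x+\sigma Z)$, where $n\ge4$ and $1\le r\le n/2$.
\begin{itemize}
\item[(a)] There is a universal constant $K_0\ge1$ such that, if $\alpha\ge2$ and $\sigma\ge K_0\alpha C/\sqrt n$, then
\[
D_\alpha(P_x\|P_{x'})\le K_0\,\alpha\,\frac rn\,\frac{C^2}{\sigma^2}\qquad\text{for all }x,x'\in\mathcal B.
\]
\item[(b)] Fix $C,\tau>0$. If $r\to\infty$, $r/n\to0$ and $\sigma^2=4r\tau^2/n$, then $(Q_r,\sigma)$ emulates the Gaussian mechanism of level $\tau$. Moreover, for every fixed $\alpha>1$,
\[
\sup_{x,x'\in\mathcal B}\Big|D_\alpha(P_x\|P_{x'})-\frac{\alpha\|x-x'\|^2}{2\tau^2}\Big|\to0.
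\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{appsvd}.
\end{proof}

Part (a) improves the post-processing bound $2\alpha C^2/\sigma^2$ by a factor of order $n/r$. It also covers small $\delta$. A uniform bound $D_\alpha\le\epsilon/2$ implies $(\epsilon,\delta)$-DP when $\alpha=1+2\epsilon^{-1}\ln(1/\delta)$~\cite{mironov}. Hence, for $0<\epsilon\le1$ and $\delta\le1/e$, the rank-one quantizer is $(\epsilon,\delta)$-DP with
\[
\sigma=3K_0\,\epsilon^{-1}\ln(1/\delta)\,Cd^{-1/4}.
\]
The order in Corollary~\ref{cor} is thus attained for every fixed privacy budget with $\epsilon>0$. In part (b), the injected variance exceeds \eqref{law} by the factor $4r\tau/C$, and $r$ may grow arbitrarily slowly.

\section{Optimal Noise Level and Message Length}
\subsection{The Sharp Threshold}
\begin{theorem}\label{main}
Fix $C,\tau>0$. If a sequence of nearest-neighbor mechanisms emulates the Gaussian mechanism of level $\tau$, then
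\begin{equation}\label{thr}
\liminf_{d\to\infty}\sigma^2\sqrt d\ge C\tau,\qquad
\liminf_{d\to\infty}\frac{\ln|\mathcal C|}{\sqrt d}\ge\frac{C}{2\tau}.
\end{equation}
There is an emulating sequence for which both quantities converge to these bounds.

The first bound also holds without any accuracy requirement, for every sequence that is $p$-active with a fixed $p$ and satisfies $\limsup_d\dQ(\epsilon)\le\dG(\epsilon;2C/\tau)$ for all $\epsilon\ge0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{appmain}.
\end{proof}

\subsection{Algorithm Description and Discussion}
A client using $Q_r$ clips its model, adds noise, computes one SVD and uploads $r$ pairs of vectors. The proof of Theorem~\ref{svd} also bounds the privacy loss of these pairs, provided the sign of each pair is fixed by a rule that depends on that pair alone. Rounding their entries to $O(\log d)$ bits is post-processing and moves the codeword by $o(1)$. The message then has $O(r\sqrt d\log d)$ bits.

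By \eqref{emuA}, the average of $M$ independent uploads has mean squared error $(1+o(1))d\tau^2/M+o(1)$. To this precision, it equals the error of the unquantized Gaussian mechanism. The R\'enyi bounds add over adaptively chosen rounds~\cite{mironov}.

Three limits on the scope should be noted. First, the constructions match the total error of the Gaussian mechanism and do not reduce it. They save injected noise and avoid paying for quantization on top of privacy. Second, the sharp constants are asymptotic, with $C/\tau$ fixed, and $K_0$ has not been optimized. Third, the constant in \eqref{law} is attained by a codebook of size $e^{\Theta(\sqrt d)}$. We do not know whether a polynomial-time quantizer attains it.

\section{Conclusion}
Deterministic nearest-neighbor quantization can reduce the variance injected for privacy from $\tau^2$ to $(1+o(1))C\tau/\sqrt d$, and no further. Spherical codebooks reach this limit with the shortest possible messages for the architecture, and a truncated SVD comes within an arbitrarily slowly growing factor of it. The proposal of~\cite{zhao} can therefore be realized without shared randomness, once scalar rounding is replaced by a suitable high-dimensional quantizer.

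\appendices
\section{Preliminaries}
We use the following standard facts.
\begin{itemize}
\item[(F1)] If $f$ is $L$-Lipschitz, each of the events $f(Z)>\E f(Z)+Lt$ and $f(Z)<\E f(Z)-Lt$ has probability at most $e^{-t^2/2}$.
\item[(F2)] If $\theta$ is uniform on the unit sphere of $\R^d$, then $\E e^{\ip a\theta}\le e^{\|a\|^2/(2d)}$. For a unit vector $e$, the density of $\ip e\theta$ is proportional to $(1-t^2)^{(d-3)/2}$. Hence $\Pr[\ip e\theta\ge t]=e^{-(1+o(1))dt^2/2}$ when $t$ is positive and of order $d^{-1/4}$.
\item[(F3)] If martingale differences are bounded in absolute value by $b$ and their conditional variances sum to at most $v$, their sum exceeds $t$ in absolute value with probability at most $2e^{-t^2/(2v+2bt)}$~\cite{freedman}.
\item[(F4)] For an $n\times k$ standard Gaussian matrix with $k\le n$, each of the events $s_{\max}>\sqrt n+\sqrt k+t$ and $s_{\min}<\sqrt n-\sqrt k-t$ has probability at most $e^{-t^2/2}$~\cite{davidson}. For $k=n$, the empirical law of the singular values divided by $\sqrt n$ converges in probability to the quarter-circle law on $[0,2]$~\cite{mp}.
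\item[(F5)] Haar measure on $SO(n)^2$, with the Frobenius metric, satisfies $\mathrm{Ent}(h^2)\le2L\,\E\|\nabla h\|^2$ with $L=4/(n-2)$~\cite[Ch.~5]{meckes}. Such an inequality implies $\E e^{h-\E h}\le\E e^{L\|\nabla h\|^2}$ for smooth $h$~\cite{bobkov}.
\end{itemize}

Both constructions are analyzed by approximating a likelihood ratio by the function $\Lambda_x$ below.

\begin{lemma}\label{limit}
Let $\Theta\in\R^d$ be random vectors such that $\E e^{\ip a\Theta}-e^{\|a\|^2/2}\to0$ for every bounded sequence of vectors $a$. Put $\Lambda_x=\exp(\ip x\Theta/\tau-\|x\|^2/(2\tau^2))$. Uniformly over $x,x'\in\mathcal B$ and unit vectors $v$, every fixed real moment of $\Lambda_x$ is eventually bounded, $\E\Lambda_x\to1$, and
\begin{align*}
\E(\Lambda_x-e^\epsilon\Lambda_{x'})_+&=\dG(\epsilon;\|x-x'\|/\tau)+o(1),\\
\E[\Lambda_x\ip{\tau\Theta}v]&=\ip xv+o(1),\\
\E[\Lambda_x^\alpha\Lambda_{x'}^{1-\alpha}]&=e^{\alpha(\alpha-1)\|x-x'\|^2/(2\tau^2)}+o(1).
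\end{align*}
\end{lemma}
\begin{proof}
Take any sequence of triples $(x,x',v)$ and pass to a subsequence on which their Gram matrix converges. Convergence of moment generating functions shows that the three projections of $\Theta$ converge to a centered Gaussian vector with that covariance. It also gives uniform integrability of all the functions displayed. For standard Gaussian $\Theta$ the identities are exact, because $\Lambda_x$ is the likelihood ratio of a shift by $x/\tau$.
\end{proof}

\section{Proof of Theorem~\ref{converse} and Corollary~\ref{cor}}\label{appconv}
Divide the input by $\sigma$. The noise is then standard, all inputs of norm at most $\rho$ are admissible, and $Q(y)$ maximizes $\ip cy+b(c)$ over $\mathcal C$ for some real function $b$. Translating all codewords by one vector, while keeping their offsets $b$, only relabels the output.

Let $s=\rho/(\sqrt d+K)\le1$. Take $X\sim\mathcal N(0,s^2I)$ independent of $Z$, put $Y=X+Z$, and let $\nu$ be the law of $Q(Y)$. By (F1), $\Pr[\|X\|>\rho]\le\zeta$.

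\emph{Step 1: Choice of a center and a scale.}
Let $R\ge0$ be the least radius of a closed ball with $\nu$-mass at least $1/2$. The minimum exists, since the centers of a minimizing sequence are bounded by tightness and a convergent subsequence yields such a ball. Let $\mathcal S$ be the set of codewords in it. Translate the codebook so that $\nu$ conditioned on $\mathcal S$ has mean zero. Then $\|c\|\le2R$ on $\mathcal S$.

The set $\mathcal T=\{c\in\mathcal C:c\ne0,\ \|c\|\ge R\}$ satisfies
\begin{equation}\label{far}
\nu(\mathcal T)\ge p-\zeta.
\end{equation}
Indeed, if $R>0$, minimality gives $\nu(\|c\|<R)\le1/2$. If $R=0$, activity gives $\nu(\{0\})\le1-p+\zeta$.

\emph{Step 2: Privacy bounds the offsets.}
Put $\eta=18\delta\le1$. For a unit vector $v$, let $\mathcal S_v=\{c\in\mathcal S:\ip cv\le\eta R\}$. Markov's inequality for $\ip cv+2R\ge0$, conditioned on $\mathcal S$, gives
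\[
\nu(\mathcal S_v)\ge\frac12\cdot\frac{\eta}{2+\eta}\ge3\delta.
\]
This bound is immediate when $R=0$. Averaging the DP inequality over $X$ gives $\nu(\mathcal S_v)\le e^\epsilon P_{\rho v}(\mathcal S_v)+\delta+\zeta$. Hence
\begin{equation}\label{survive}
P_{\rho v}(\mathcal S_v)\ge e^{-\epsilon}\delta>2\zeta.
\end{equation}

Define $f(y)=\sup_{c\in\mathcal S}\{\ip cy+b(c)\}$ and $m=\E f(Z)$. The function $f$ is finite, convex and $2R$-Lipschitz. Fix any $c\in\mathcal T$ and take $v=c/\|c\|$. By \eqref{survive} and (F1), there is a point $z$ with
\[
c':=Q(\rho v+z)\in\mathcal S_v,\qquad f(z)\le m+2RK,\qquad\ip vz\ge-K.
\]
At $\rho v+z$, the score of $c'$ is at least that of $c$. Therefore
\[
(\rho-K)\|c\|+b(c)\le\ip{c'}{\rho v}+\ip{c'}z+b(c')\le\eta\rho R+m+2RK.
\]
Since $R\le\|c\|$, we obtain
\begin{equation}\label{offset}
m-b(c)\ge\big((1-\eta)\rho-3K\big)\|c\|\qquad\text{for every }c\in\mathcal T.
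\end{equation}

\emph{Step 3: The output is aligned with the noisy input.}
Jensen's inequality gives $\E f(Y)\ge m$. As $Y$ has covariance $(1+s^2)I\preceq2I$, the event $\mathcal G=\{f(Y)\ge m-3RK\}$ has probability at least $1-\zeta$. On $\mathcal G$, if $c=Q(Y)\in\mathcal T$, then $\ip cY\ge f(Y)-b(c)$. By \eqref{offset},
\begin{equation}\label{align}
A:=\ip{c/\|c\|}{Y}\ge a:=(1-\eta)\rho-6K.
\end{equation}

\emph{Step 4: Alignment reveals the input.}
Put $\beta=s/\sqrt{1+s^2}$, so that $\mu=2\beta a$. Given $Y$, the law of $X$ is $\mathcal N(\beta^2Y,\beta^2I)$. Thus, when $c=Q(Y)\in\mathcal T$, the statistic $T=\ip{c/\|c\|}X/\beta$ has conditional law $\mathcal N(\beta A,1)$.

Let $t=\epsilon'/\mu$ and $E_x=\{c\in\mathcal T:\ip{c/\|c\|}x>\beta t\}$. Average $P_x(E_x)-e^{\epsilon'}P_{-x}(E_x)$ over $x=X$. By the symmetry of $X$,
\begin{align*}
\dQ(\epsilon')+\zeta
&\ge\Pr[Q(Y)\in\mathcal T,\ T>t]-e^{\epsilon'}\Pr[Q(Y)\in\mathcal T,\ T<-t]\\
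&=\E\Big[\mathbf 1\{Q(Y)\in\mathcal T\}\big(\Phi(\beta A-t)-e^{\epsilon'}\Phi(-\beta A-t)\big)\Big].
\end{align*}
The expression in parentheses increases with $A$. It is at least $\dG(\epsilon';\mu)$ on $\mathcal G$ by \eqref{align}, and at least $-e^{\epsilon'}$ everywhere. By \eqref{far}, the expectation is at least $(p-2\zeta)\dG(\epsilon';\mu)-e^{\epsilon'}\zeta$. This proves \eqref{conv}.

\emph{Proof of the corollary.}
Choose $K$ with $\zeta=\delta e^{-\epsilon}/4$ and set $\epsilon'=\epsilon$. Then \eqref{conv} gives $\dG(\epsilon;\mu)\le2\delta/p<1$, so $\mu\le\mu_*$ for a finite $\mu_*=\mu_*(\epsilon,\delta,p)$. Let $L$ be sufficiently large in terms of these parameters. If $d\ge L^4$ and $C/\sigma\ge Ld^{1/4}$, the choice $\rho=Ld^{1/4}$ gives $\mu\ge(1-18\delta)L^2/\sqrt5>\mu_*$, a contradiction.

For $d<L^4$, pad the codewords with zeros to dimension $\lceil L^4\rceil$. This preserves Definition~\ref{nn}, privacy and activity, and only changes the constant. Finally, the output of one block is itself an $(\epsilon,\delta)$-DP nearest-neighbor mechanism on the ball of radius $C$ in $\R^k$. \hfill$\square$

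\section{Proof of Theorem~\ref{sphere}}\label{appsphere}
Again divide the input by $\sigma$, and put $\rho=C/\sigma$ and $w=\sigma\sqrt d/\tau=\kappa\rho$. Both are of order $d^{1/4}$. Draw $N=\lceil e^{w^2/2}\rceil$ independent uniform unit vectors $\theta_1,\ldots,\theta_N$. On input $Y=x+Z$ with $\|x\|\le\rho$, the quantizer returns $\tau\sqrt d\,\theta_i$, where $i$ maximizes $\ip{\theta_i}Y$. The second condition in \eqref{emuA} holds because all codewords have norm $\tau\sqrt d$.

For uniform $\theta$, the vector $\Theta=\sqrt d\,\theta$ satisfies the hypothesis of Lemma~\ref{limit} by (F2). In the present units, the function in that lemma is
\[
\Lambda_x(\theta)=\exp\big(w\ip x\theta-w^2\|x\|^2/(2d)\big).
\]
All estimates below are uniform in the inputs.

\emph{Step 1: The output averaged over codebooks.}
Let $h_x$ be the density of the selected direction, averaged over codebooks, relative to the uniform law. Let $T$ be the largest inner product of a $\theta_i$ with $Y/\|Y\|$. It is independent of $Y$. By (F2), $\sqrt d\,T/w\to1$ in probability. Also $\E T\le\sqrt{2\ln N/d}$ and $\Pr[T<0]=2^{-N}$, so $\E T=(1+o(1))w/\sqrt d$.

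At input zero, rotational invariance lets us write $Z=\|Z\|(T\theta+\sqrt{1-T^2}\,W)$. Here $\theta$ is the selected direction, $(\theta,W)$ is a uniform orthonormal pair, and this pair, $T$ and $\|Z\|$ are independent. Moreover,
\[
h_x(\theta)=\E\big[e^{\ip xZ-\|x\|^2/2}\mid\theta\big].
\]
Let $G$ be standard Gaussian in $\theta^\perp$. Comparing the $\chi_d$ and $\chi_{d-1}$ densities shows that $\|Z\|W$ has the law of $G$ reweighted by $\|G\|/\E\|G\|$. Put $\xi=\ip x\theta$ and $a=\sqrt{1-T^2}(x-\xi\theta)$. Shifting $G$ by $a$ gives $h_x(\theta)=\E[I\mid\theta]$, where
\[
I=\frac{\|G+a\|}{\E\|G\|}\exp\Big(T\xi\|G+a\|-\frac{T^2\|x\|^2+(1-T^2)\xi^2}{2}\Big).
\]
In probability, $\|G+a\|/\sqrt d\to1$ and $\xi\to0$. Also $w\xi$ is tight and $w^2\|x\|^2/d$ is bounded. Hence $I-\Lambda_x\to0$ in probability. Since $I\ge0$, $\E I=1$, $\E\Lambda_x\to1$ and $\Lambda_x$ is uniformly integrable,
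\begin{equation}\label{lan}
\|h_x-\Lambda_x\|_{L^1}\le\E|I-\Lambda_x|=2\E(\Lambda_x-I)_++1-\E\Lambda_x\to0.
\end{equation}

The averaged mean of the selected direction is $\E T\cdot\E[Y/\|Y\|]$, which is parallel to $x$. Along the segment from $0$ to $x$, with $e=x/\|x\|$, the derivative of $\E[\ip eY/\|Y\|]$ is
\[
\E\big[(1-\ip eY^2/\|Y\|^2)/\|Y\|\big]=(1+o(1))/\sqrt d.
\]
Here we used $\rho=o(\sqrt d)$, with uniform integrability supplied by $\E\|Y\|^{-2}\le1/(d-2)$. It follows that
\begin{equation}\label{mean}
\tau\sqrt d\,\E[\theta\,h_x(\theta)]=(1+o(1))\,\sigma x,
\end{equation}
and $\sigma x$ is the input in the original units.

\emph{Step 2: Truncation.}
Since $\kappa>1$, we can fix a small $\gamma>0$ such that $u=(1-\gamma)w$ satisfies
\begin{equation}\label{gamma}
u>\rho,\qquad(u-\rho)^2>w^2-u^2,\qquad4u^2>3w^2.
\end{equation}
For a given codebook, let $P_x^\circ(i)$ be the probability that $i$ is selected and $\ip{\theta_i}Y\ge u$. By (F1) and (F2),
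\begin{equation}\label{erase}
1-\E\sum_iP_x^\circ(i)\le\Pr\big[\|Y\|<(1-\tfrac\gamma2)\sqrt d\big]+\Pr\Big[T<\frac{(1-\gamma)w}{(1-\gamma/2)\sqrt d}\Big]\le e^{-\Omega(\sqrt d)}.
\end{equation}
Put $q_x(\theta)=\Pr_Z[\ip\theta{x+Z}\ge u]$. Then
\[
q_x(\theta)\le q_*:=e^{-(u-\rho)^2/2},\qquad
\E q_x(\theta)\le\bar q:=e^{-u^2/(2+2\rho^2/d)}=O(e^{-u^2/2}).
\]
By \eqref{gamma},
\begin{equation}\label{small}
q_*\le e^{-\Omega(\sqrt d)},\qquad Nq_*\bar q\le e^{-\Omega(\sqrt d)}.
\end{equation}

\emph{Step 3: The probability of a cell depends mainly on its own codeword.}
Condition on $\theta_1$, and let $J(y)$ indicate that no other codeword has a larger inner product with $y$. Put $b(y,y')=\Pr_\theta[\ip\theta y\ge u,\ \ip\theta{y'}\ge u]$.

Suppose that $\ip{\theta_1}y\ge u$ and $\ip{\theta_1}{y'}\ge u$. Let $p_1$, $p_2$ and $p_{12}$ be the probabilities that one competitor beats $\theta_1$ at $y$, at $y'$ and at both. Then
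\[
\mathrm{Cov}(J(y),J(y')\mid\theta_1)=(1-p_1-p_2+p_{12})^{N-1}-\big((1-p_1)(1-p_2)\big)^{N-1}\le Nb(y,y').
\]
Integrating over independent copies $Y,Y'$ and over $\theta_1$ yields
\[
\E\,\mathrm{Var}(P_x^\circ(1)\mid\theta_1)\le N\,\E\,b(Y,Y')^2.
\]
By (F2), $b(y,y')\le\exp(-2du^2/\|y+y'\|^2)$. By (F1), $\|Y+Y'\|\le\sqrt{2d}+2\rho+\sqrt2d^{1/3}$ except with probability $e^{-d^{2/3}/2}$. Thus $\E\,b(Y,Y')^2\le e^{-2u^2+o(\sqrt d)}$, and
\[
\E\sum_i\big|P_x^\circ(i)-\E[P_x^\circ(i)\mid\theta_i]\big|\le e^{3w^2/4-u^2+o(\sqrt d)}\le e^{-\Omega(\sqrt d)}.
\]
Without truncation, the conditional mean of the probability of cell $i$ is $h_x(\theta_i)/N$. Together with \eqref{erase}, this gives
\begin{equation}\label{cells}
\E\sum_i|P_x^\circ(i)-h_x(\theta_i)/N|\le e^{-\Omega(\sqrt d)}.
\end{equation}

\emph{Step 4: One codebook for all inputs.}
For $0\le\epsilon\le\ln d$ and a unit vector $v$, consider
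\[
\Psi_1=\sum_i\big(P_x^\circ(i)-e^\epsilon P_{x'}^\circ(i)\big)_+,\qquad
\Psi_2=\sqrt d\sum_iP_x^\circ(i)\ip{\theta_i}v,\qquad
\Psi_3=\sum_iP_x^\circ(i).
\]
By \eqref{cells}, their expectations are within $e^{-\Omega(\sqrt d)}$ of $\E(h_x-e^\epsilon h_{x'})_+$, $\sqrt d\,\E[h_x(\theta)\ip\theta v]$ and $1$, respectively.

Deleting $\theta_j$ changes the truncated outcome only if $\ip{\theta_j}Y\ge u$. It therefore changes each $\Psi_k$ by at most $2d(q_x(\theta_j)+q_{x'}(\theta_j))$. The value after deletion does not depend on $\theta_j$. Hence the martingale obtained by revealing the codewords one at a time has increments at most $8dq_*$ in absolute value, and total conditional variance at most $16d^2Nq_*\bar q$. By (F3) and \eqref{small},
\[
\Pr\big[|\Psi_k-\E\Psi_k|>1/d\big]\le2\exp\big(-e^{\Omega(\sqrt d)}\big).
\]

Take $1/d$-nets for $x$, $x'$, $v$ and $\epsilon$. They contain $e^{O(d\ln d)}$ combinations, so for large $d$ some codebook has all these deviations at most $1/d$. Fix this codebook. Moving an input by $1/d$ changes its output law, truncated or not, by at most $1/d$ in $\ell_1$. The bound on $\Psi_3$ shows that truncation removes mass $O(1/d)$.

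For each fixed $\epsilon$, passing from the nets to all points and removing the truncation therefore changes $\Psi_1$ and $\Psi_2$ by $O(d^{-1/2})$. Now \eqref{lan} and Lemma~\ref{limit} give \eqref{emuP}, and \eqref{mean} gives the first condition in \eqref{emuA}. \hfill$\square$

\section{Proof of Theorem~\ref{svd}}\label{appsvd}
Put $X=x/\sigma$ and $\rho=C/\sigma$. In this appendix, $K$ denotes a universal constant that may change between lines.

\emph{Step 1: A Gaussian comparison.}
We use a version of the comparison in~\cite{tropp}. If $G$ is an $n\times k$ standard Gaussian matrix with $k\le n$, write $G=U|G|$ with $|G|=(G^\top G)^{1/2}$. Then $U$ is uniform among matrices with orthonormal columns and is independent of $|G|$. By symmetry, $\E|G|=mI$ for a scalar $m$.

Since $\E\operatorname{tr}|G|^2=nk$ and $\E\operatorname{tr}|G|^4=nk(n+k+1)\le3n^2k$, H\"older's inequality gives $m\ge\sqrt{n/3}$. By Jensen's inequality, for every convex $\varphi$,
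\begin{equation}\label{compare}
\E\varphi(U)\le\E\varphi(G/m)\le\E\varphi\big(\sqrt{3/n}\,G\big).
\end{equation}

\emph{Step 2: The likelihood of the singular vectors.}
Write $Z=\bar U\Sigma\bar V^\top$, where $\bar U,\bar V$ are independent Haar orthogonal matrices, independent of $\Sigma=\operatorname{diag}(s_1\ge\cdots\ge s_n)$. Let $U,V$ be their first $r$ columns, and split $\Sigma=\operatorname{diag}(S,S')$ accordingly. Reweighting by $\exp(\ip X{\bar U\Sigma\bar V^\top}-\|X\|^2/2)$ gives $\bar U\Sigma\bar V^\top$ the law of $X+Z$.

Under the reweighted law, the density of $(U,V)$ given $\Sigma$, relative to the uniform law, is $\ell=e^f/\E_{U,V}e^f$. With $A=\bar U^\top X\bar V$ split into blocks,
\[
f=\ip{A_{11}}S+\psi(A_{22}),\qquad\psi(B)=\ln\E_{O,O'}\exp\ip B{OS'O'^\top},
\]
where $O,O'$ are independent Haar orthogonal matrices of order $n-r$. The function $\psi$ is invariant under left and right orthogonal multiplication, so $f$ depends only on $(U,V,\Sigma)$.

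From now on, $\E$ refers to the product law under which $(U,V)$ is uniform and $\Sigma$ holds the singular values of $X+Z$. The unconditional density of $(U,V)$ at input $x$ is then $L_x=\E_\Sigma\ell$.

\emph{Step 3: A gradient bound.}
Let $M=\nabla\psi(A_{22})$. It is an average of matrices $OS'O'^\top$, so $\|M\|_{\rm op}\le s_1$. Also, $\psi$ is convex and nonnegative, and \eqref{compare} in dimension $n-r\ge n/2$ gives $\psi(B)\le3s_1^2\|B\|^2/n$. Therefore, when $M\ne0$,
\[
\rho\|M\|\le\psi(A_{22}+\rho M/\|M\|)-\psi(A_{22})\le12s_1^2\rho^2/n.
\]
For $a\in\{0,2\sqrt n\}$, define
\[
g=f-a\ip X{UV^\top},\qquad\bar g=g-\E_{U,V}g,\qquad
\Gamma=\max\Big\{\|S-aI\|_{\rm op},\ \min\Big\{s_1,\frac{12s_1^2\rho}{n}\Big\}\Big\}.
\]
Along $\bar Ue^{t\Omega}$ with $\Omega$ skew-symmetric, the derivative of $g$ at $t=0$ is
\[
-\ip{\Omega_{11}A_{11}+\Omega_{12}A_{21}}{S-aI}-\ip{\Omega_{21}A_{12}}M.
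\]
The term containing $\Omega_{22}$ vanishes by the invariance of $\psi$. Thus the large block $A_{22}$ enters only through $M$. The same calculation applies to $\bar V$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{grad}
\|\nabla g\|^2\le2\Gamma^2W,\qquad W=\|U^\top X\|^2+\|XV\|^2\le2\rho^2.
\end{equation}

\emph{Step 4: Exponential moments.}
Since $r<n$, we may generate $U,V$ from Haar matrices in $SO(n)$. By (F5), \eqref{grad} and $n\ge4$,
\[
\E_{U,V}e^{\lambda\bar g}\le\E_{U,V}e^{16\lambda^2\Gamma^2W/n}.
\]
Let $x_j$ be the singular values of $X$. For $0\le12t\rho^2\le n$, the independence of $U,V$ and \eqref{compare} give
\[
\E_{U,V}e^{tW}\le\prod_j(1-6tx_j^2/n)^{-r}\le e^{12tr\rho^2/n}.
\]
Consequently,
\begin{equation}\label{two}
\E_{U,V}e^{\lambda\bar g}\le
\begin{cases}
\exp(192\lambda^2\Gamma^2\rho^2r/n^2),&\text{if }192\lambda^2\Gamma^2\rho^2\le n^2,\\
\exp(32\lambda^2\Gamma^2\rho^2/n),&\text{always.}
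\end{cases}
\end{equation}

Assume that $|\lambda|\ge1$ and $|\lambda|\rho\le\sqrt n/100$. If $s_1\le4\sqrt n$, then $\Gamma\le4\sqrt n$ and the first bound applies. Otherwise $\Gamma\le s_1$, and the second bound is at most $1+(32\lambda^2\rho^2/n)s_1^2e^{s_1^2/100}$. By (F4), $\Pr[s_1>s]\le e^{-s^2/32}$ for $s\ge4\sqrt n$. Averaging \eqref{two} over $\Sigma$ therefore gives
\begin{equation}\label{moment}
\E e^{\lambda\bar g}\le\E\exp\Big(192\lambda^2\,\frac{\rho^2r}{n}\min\Big\{\frac{\Gamma^2}n,16\Big\}\Big)+\frac{K\lambda^2\rho^2}{n}.
\end{equation}

\emph{Step 5: Part (a).}
Take $a=0$, so that $\ell=e^{\bar g}/\E_{U,V}e^{\bar g}$. The denominator is at least $1$. For $\lambda\ge1$, the Jensen and Cauchy--Schwarz inequalities give
\[
\E\ell^\lambda\le\E e^{\lambda\bar g},\qquad
\E\ell^{-\lambda}\le\big(\E e^{-2\lambda\bar g}\,\E e^{2\lambda\bar g}\big)^{1/2}.
\]
By \eqref{moment} and another use of Jensen's inequality,
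\begin{equation}\label{Lp}
\E L_x^\lambda\le\E\ell^\lambda\le e^{K\lambda^2\rho^2r/n}\qquad\text{if }|\lambda|\ge1,\ \ |\lambda|\rho\le\sqrt n/200.
\end{equation}
Finally, $\E[L_x^\alpha L_{x'}^{1-\alpha}]\le(\E L_x^{2\alpha}\,\E L_{x'}^{2-2\alpha})^{1/2}$. Since $\alpha^2/(\alpha-1)\le2\alpha$, this proves (a) for the pair $(U,V)$. It follows for $Q_r$ by post-processing.

\emph{Step 6: A central limit theorem for the codeword.}
Assume now that $r\to\infty$ and $r/n\to0$. We show that $\Theta=nUV^\top/\sqrt r$ satisfies the hypothesis of Lemma~\ref{limit}.

Take independent $n\times r$ standard Gaussian matrices $G=U|G|$ and $H=V|H|$, and let $\Theta'=GH^\top/\sqrt r$. For matrices $B$ of bounded norm with singular values $b_j$,
\[
\E e^{\ip B{\Theta'}}=\prod_j(1-b_j^2/r)^{-r/2}=e^{\|B\|^2/2}+o(1).
\]
The entries of $U$ are uncorrelated with variance $1/n$, and so are those of $V$. By (F4),
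\[
\E\ip B{\Theta-\Theta'}^2=\frac{\|B\|^2}{n^2r}\,\E\big\||G||H|-nI\big\|^2\le\|B\|^2\,\E\big\||G||H|/n-I\big\|_{\rm op}^2\to0.
\]
Applying \eqref{compare} twice gives $\E e^{2\ip B\Theta}\le\E e^{6\ip B{\Theta'}}=O(1)$. This supplies uniform integrability and proves the claim.

\emph{Step 7: Part (b).}
Here $\rho^2r/n=C^2/(4\tau^2)$, so $\rho=o(\sqrt n)$. Take $a=2\sqrt n$, for which $a\ip X{UV^\top}=\ip x\Theta/\tau$. Hence
\[
\ell=\frac{\Lambda_xe^{\bar g}}{\E_{U,V}[\Lambda_xe^{\bar g}]}.
\]
The following limits hold along every sequence of inputs, and therefore uniformly.

By (F4) and $r=o(n)$, the top $r$ singular values of $Z$ are all $(2+o(1))\sqrt n$ in probability. Adding $X$ moves each by at most $\rho$. Thus $\Gamma^2/n\to0$ in probability. By \eqref{moment} and bounded convergence, $\limsup\E e^{\lambda\bar g}\le1$ for every fixed $|\lambda|\ge1$. In particular $\E\cosh\bar g\to1$, so $\bar g\to0$ in probability and $e^{\bar g}\to1$ in every $L^k$ with $k<\infty$.

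Since $\E\Lambda_x\to1$ and $\Lambda_x$ has bounded moments, it follows that $\ell-\Lambda_x\to0$ in probability. By \eqref{Lp}, the convergence holds in every such $L^k$. Averaging over $\Sigma$ gives
\[
\|L_x-\Lambda_x\|_{L^k}\to0\qquad\text{for every }1\le k<\infty.
\]
The density $\E[L_x\mid\Theta]$ of the codeword has the same property, because $\Lambda_x$ is a function of $\Theta$. Both densities have bounded negative moments by \eqref{Lp} and Jensen's inequality.

Either density can therefore replace $\Lambda_x$ in the three identities of Lemma~\ref{limit}. For the first, $L^1$ convergence suffices. For the second, use $L^2$ convergence and $\E\ip\Theta v^2=1$. For the third, use convergence in probability and the positive and negative moment bounds. As the codeword is $\tau\Theta$ and $\|\Theta\|^2=d$, this proves (b). \hfill$\square$

\section{Proof of Theorem~\ref{main}}\label{appmain}
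\emph{Step 1: The noise bound for active mechanisms.}
Suppose that the sequence is $p$-active and $\limsup_d\dQ(\epsilon)\le\dG(\epsilon;\mu_0)$ for all $\epsilon$, where $\mu_0=2C/\tau$. Assume that $\sigma^2\sqrt d\le\kappa C\tau$ along a subsequence, with $0<\kappa<1$. Fix $\delta>0$ with $1-18\delta>\kappa$, and then fix $\epsilon$ with $\dG(\epsilon;\mu_0)<\delta$.

For large $d$, Theorem~\ref{converse} applies with $K=\ln d$ and $\rho^2=C\sqrt d/(\kappa\tau)$. Its parameter $\mu$ converges to $\mu_1=(1-18\delta)\mu_0/\kappa>\mu_0$. Taking limits in \eqref{conv} gives
\[
\dG(\epsilon';\mu_0)\ge p\,\dG(\epsilon';\mu_1)\qquad\text{for every }\epsilon'\ge0.
\]
This fails for large $\epsilon'$, since $\ln\dG(\epsilon';\mu)\sim-\epsilon'^2/(2\mu^2)$.

\emph{Step 2: Emulation implies activity.}
Suppose that $P_x(\{c\})\to1$ along a subsequence of dimensions, inputs and codewords. Choose $x'\in\mathcal B$ with $\|x-x'\|=C$. By \eqref{emuP}, $\limsup(1-P_{x'}(\{c\}))\le\dG(\epsilon;C/\tau)$ for every $\epsilon$, so $P_{x'}(\{c\})\to1$. Then $H_0(P_x\|P_{x'})\to0$, contradicting \eqref{emuP}. An emulating sequence is therefore eventually $p$-active for some fixed $p$, and Step~1 gives the first bound in \eqref{thr}.

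\emph{Step 3: The codebook bound.}
We may assume that $N=|\mathcal C|$ is finite. Let $X$ be uniform on the sphere of radius $C$, and put $Y=X+\sigma Z$. Given $Y$, the variable $t=\ip{X/C}{Y/\|Y\|}$ has density proportional to $e^{zt}(1-t^2)^{(d-3)/2}$, where $z=C\|Y\|/\sigma^2$. Integration by parts gives $\E[t\mid Y]=z\,\E[1-t^2\mid Y]/(d-1)$. Hence
\[
\E[X\mid Y]=\varphi(Y)\,Y,\qquad0\le\varphi(Y)\le\frac{C^2}{(d-1)\sigma^2}.
\]

Let $M=\max_{c\in\mathcal C\setminus\{0\}}\ip{c/\|c\|}Y_+$. By (F2), each inner product is sub-Gaussian with variance proxy $\sigma^2+C^2/d$. This is $(1+o(1))\sigma^2$ by the noise bound. A union bound and integration give $\E M^2\le(2+o(1))\sigma^2(\ln N+1)$. By \eqref{emuA} and the Cauchy--Schwarz inequality,
\[
(1-o(1))C^2\le\E\ip X{Q(Y)}\le\frac{C^2}{(d-1)\sigma^2}\sqrt{\E\|Q(Y)\|^2\,\E M^2}
\le(1+o(1))\frac{C^2\tau\sqrt{2(\ln N+1)}}{\sigma\sqrt d}.
\]
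Thus $\ln N+1\ge(1-o(1))d\sigma^2/(2\tau^2)$. The second bound in \eqref{thr} now follows from the first.

\emph{Step 4: Attainment.}
Apply Theorem~\ref{sphere} with $\kappa=1+1/j$. Since $H_\epsilon$ is $1$-Lipschitz in $e^\epsilon$, the convergence in \eqref{emuP} is uniform on $0\le\epsilon\le j$. Choose increasing integers $d_j$ beyond which all these errors, and those in \eqref{emuA}, are at most $1/j$. Using the $j$-th construction for $d_j\le d<d_{j+1}$ gives an emulating sequence that attains both bounds. \hfill$\square$

\end{document}
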